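# Markowitz with Estimated Probabilities: The Critical Sample Length for I.I.D. Exponential-Family Returns

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how much history a multi-period mean-variance investor needs. Returns are i.i.d. from an exponential family whose parameter is unknown within a compact convex set. Examples are normal returns and scenario trees with fixed branches and unknown probabilities. Cash is available, positions are unrestricted, and the removal of surplus money may be allowed or forbidden. Risk is averaged over $m$ past observations and $T$ investment periods.

As $T\to\infty$ with $m/T\to\alpha$, there is a critical ratio $\alpha_c$, given by a convexity condition. Below it, every policy loses an exponential factor against the informed investor at some parameter. Above it, one explicit policy loses a bounded factor at every interior parameter. Where the one-period value is twice continuously differentiable, we compute the limit of that factor and prove it locally minimax. For normal returns with unknown mean and covariance, $\alpha_c=1$ if some interior parameter has zero risk premium. Without removal, the sharp factor for $n$ risky assets is then $(1-1/\alpha)^{-n}$.

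**Key words.** mean-variance analysis, multi-period model, estimation risk, minimax policy

**AMS subject classifications.** 91G10, 90C15, 62C20

## 0 Introduction

Steinbach [18] carries the portfolio analysis of Markowitz [15] over to scenario trees and shows that risk can be lowered by removing surplus money. He takes the probabilities on the tree as given, while noting that they are never known exactly. Over many periods this is a serious matter, because the same wrong probabilities enter every decision. We ask when the efficient frontier of such a model can be approached from data, and by which policy.

For a known distribution the problem is well understood. The self-financing case was solved by Li and Ng [14]. Removal of money and its link to monotone preferences are treated by Cui et al. [7], Černý [1], and Černý et al. [2].

Estimation error has been studied mainly for a single period, see Chopra and Ziemba [3] and Kan and Zhou [11]. Dynamic work includes filtering and Bayesian solutions for a given prior (Xiong and Zhou [21], De Franco et al. [8]), the effect of misspecification (van Staden et al. [19]), and regularized policies in high dimension (Deng et al. [9]). We know of no earlier determination of the best guarantee over all policies as the horizon grows. For logarithmic growth, Cover and Ordentlich [6] lose only a polynomial factor without any sample. Mean-variance analysis turns out to behave quite differently.

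Let $A$ be the log-partition function of the return family, let $1/v$ be one plus the best squared Sharpe ratio of a single period, and put $F=A+\log v$. Our results all concern the function $mA+TF$.

- When $m$ is proportional to $T$, the logarithm of the minimax loss factor equals the largest gap between $mA+TF$ and its convex envelope, up to $O(\log T)$ (Theorem 2).
- When $m/T$ stays above the ratio at which this gap closes, a biased maximum likelihood policy has bounded loss at interior parameters. At smooth interior parameters it attains the best possible constant (Theorem 3).
- For normal returns the critical sample is never longer than the horizon, and it is exactly as long if a zero risk premium cannot be excluded (Theorem 5).
- Ordinary re-estimation after each period loses an exponential factor for every fixed ratio $m/T$. We prove this at interior parameters with nonzero risk premium, for trees with removal and for normal returns without it (Theorem 6).

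Several ideas are borrowed. Biasing the likelihood toward favorable models is due to Kumar and Becker [13]. Whittle [20] found a similarly biased estimate, and a breakdown point, in risk-sensitive linear-quadratic Gaussian control; our policy and our limiting constant are relatives of his. Universal strategies for exponential criteria are discussed by Merhav [16]. In complete markets our problem is one of density prediction under a $\chi^2$ loss, cf. Corcuera and Giummolè [5]. The proofs use tools from universal coding: the maximized likelihood of Shtarkov [17], Laplace's method as in Clarke and Barron [4], and sequential normalization as in Kotłowski and Grünwald [12].

Section 1 introduces the model and solves a binomial case exactly. Section 2 contains the general results, and Section 3 discusses their scope. The longer proofs are in the appendix.

## 1 The model and a solvable case

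The outcomes $\omega$ of different periods are independent with common law

$$P_\theta(d\omega)=e^{\theta\cdot s(\omega)-A(\theta)}\,\nu(d\omega),\qquad \theta\in\Theta\subset\mathbb R^k .$$

All amounts are discounted with the cash return, and $d(\omega)\in\mathbb R^n$ is the vector of excess returns. A star denotes transposition.

**Basic assumptions.**

A1) $\Theta$ is compact and convex with nonempty interior, $\int(1+|d|^2)e^{\theta\cdot s}d\nu<\infty$ on a neighborhood of $\Theta$, and $s$ is not concentrated on a hyperplane.

A2) $\nu(a\cdot d<0)>0$ for every $a\neq0$.

*Remarks.* A2 excludes arbitrage and redundant assets. A scenario tree with the same $N$ branches in each node is obtained by letting $s$ consist of the indicators of $N-1$ branches. Normal returns with mean $\bar d$ and covariance $\Sigma$ have $s=(d,-\frac12dd^*)$ and $\theta=(\Sigma^{-1}\bar d,\Sigma^{-1})$. The family and $\Theta$ are fixed throughout. Positive constants $c,C$ may depend on them and may change from line to line.

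### 1.1 Known distribution

The investor starts with wealth $w_0=1$ and aims at a target $\mu>1$, which corresponds to the reward multiplier of [18]. Her normalized shortfall $z_t=(\mu-w_t)/(\mu-1)$ satisfies

$$z_0=1,\qquad z_{t+1}=z_t-x_t\cdot d(\omega_{t+1})+x^l_{t+1}.$$

Here $x_t$ is the risky position and $x_t^l$ is the money removed, both in units of $\mu-1$. In *model S* (self-financing) we require $x^l_t=0$. In *model R* (removal) we require $x^l_t\ge0$. Removal at the final date is allowed; in the timing of [18] this amounts to appending a period spent in cash. A *policy* chooses $x_t,x_t^l$ as measurable functions of the outcomes seen up to time $t$.

Write $[z]=z$ in model S and $[z]=\max(z,0)$ in model R, and define

$$v(\theta):=\min_a \mathbf E_\theta[1-a\cdot d]^2,\qquad F:=A+\log v,\qquad f_\theta:=e^{\theta\cdot s-F(\theta)} .$$

By A2 the objective is coercive and $0<v\le1$. Let $a(\theta)$ be the minimizer of least norm and $y_\theta:=[1-a(\theta)\cdot d]$. The first-order condition and the identity $y_\theta^2=y_\theta(1-a(\theta)\cdot d)$ give

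$$\int y_\theta\, d\, f_\theta\,d\nu=0,\qquad \int y_\theta f_\theta\,d\nu=\int y_\theta^2f_\theta\,d\nu=1. \tag{1}$$

Thus $G_\theta:=y_\theta^2f_\theta\,\nu$ is a probability measure.

A policy *follows* a nonanticipative sequence $\theta_t\in\Theta$ if it holds $x_t=z_ta(\theta_t)$ and, in model R, removes all wealth above the target. Then $z_{t+1}=z_t\,y_{\theta_t}(\omega_{t+1})$.

**Lemma 1.** *Let $\theta_t\in\Theta$ be nonanticipative and let $q>0$ be a measurable function of $\omega_1,\dots,\omega_T$. Every policy satisfies*

$$\int z_T^2\,q\,d\nu^T\ \ge\ \Big(\int \frac1q\prod_{t<T}(y_{\theta_t}f_{\theta_t})^2(\omega_{t+1})\,d\nu^T\Big)^{-1}.$$

*Proof.* Put $q_T=q$ and $1/q_t=\int (y_{\theta_t}f_{\theta_t})^2q_{t+1}^{-1}\,\nu(d\omega_{t+1})$. By (1), the integral $\int[z_{t+1}]y_{\theta_t}f_{\theta_t}d\nu$ equals $z_t$ in model S and is at least $[z_t]$ in model R. The Cauchy–Schwarz inequality gives $[z_t]^2q_t\le\int[z_{t+1}]^2q_{t+1}d\nu$. Now iterate. □

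Taking $\theta_t\equiv\theta$ and $q=\prod_t f_\theta(\omega_t)$ shows that $\mathbf E_\theta z_T^2\ge v(\theta)^T$. Equality holds for the policy that follows $\theta$.

Let $\mathrm{SR}$ be the Sharpe ratio of the gain $g=1-z_T$, set to zero unless $g$ has positive mean and finite variance. Attainable gains form a cone, and

$$\min_{\lambda\ge0}\mathbf E_\theta(1-\lambda g)^2=\frac1{1+\mathrm{SR}^2}.$$

So the largest value of $1+\mathrm{SR}^2$ is $v^{-T}$. For $v<1$ we recover the known efficient frontier $\sigma^2(\rho)=(\rho-1)^2/(v^{-T}-1)$ for rewards $\rho\ge1$, cf. [14, 7, 2].

### 1.2 Unknown distribution

From now on the investor does not know $\theta$. She has a sample $\omega_{1-m},\dots,\omega_0$, and her policy may use it together with all later outcomes. Expectations are taken over both the sample and the future.

**Definition 1 (Loss factors).** The loss factor of a policy and its scale-free version are

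$$K(\theta):=\frac{\mathbf E_\theta z_T^2}{v(\theta)^T},\qquad \tilde K(\theta):=\frac{v(\theta)^{-T}}{1+\mathrm{SR}^2}.$$

*Remark.* Section 1.1 gives $1\le\tilde K\le K$. If $v(\theta)<1$ and $K(\theta)$ stays bounded as $T$ grows, then the reward tends to $\mu$. In that case $\tilde K(\theta)$ is asymptotically the ratio of the policy's variance to the efficient variance at the same reward.

**Problem 1.** Minimize $\sup_{\theta\in\Theta}K(\theta)$ over all policies.

Let $S_t$ be the sum of $s$ over the $m+t$ outcomes known at time $t$, and put

$$\Psi_t:=mA+tF,\qquad \Psi:=\Psi_T,\qquad \ell_t(\theta):=\theta\cdot S_t-\Psi_t(\theta).$$

Then $e^{\ell_t}$ is the likelihood multiplied by $v^{-t}$, and

$$K(\theta)=\int z_T^2\,e^{\ell_T(\theta)}\,d\nu^{m+T}. \tag{2}$$

### 1.3 Two symmetric branches

Let $n=1$ and $d=\pm1$ with probabilities $p$ and $1-p$; the size of the move is immaterial. Both models have $v=4p(1-p)$. In this subsection only, $p$ ranges over all of $(0,1)$.

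**Theorem 1.** *In both models the minimax loss factor is infinite for $m<T$. For $m\ge T$ it equals*

$$\frac{m+1}{m-T+1}.$$

*This value is attained for every $p$ by $x_t=z_t(n_+-n_-)/(m-t)$, where $n_\pm$ count the up and down moves among all $m+t$ observations.*

*Proof.* Let the sample contain $l$ up moves and the future $j$, and put $i=l+j-T$. This path contributes $4^{-T}z_T^2\,p^i(1-p)^{m-T-i}$ to $K(p)$. The integral $q$ of $p^i(1-p)^{m-T-i}$ over $(0,1)$ is infinite unless $0\le i\le m-T$, in which case $1/q=(m-T+1)\binom{m-T}{i}$.

For each sample, the sum of $z_T$ over the $2^T$ futures is at least $2^T$. Hence $\int K\,dp=\infty$ if $m<T$. If $m\ge T$, Vandermonde's identity shows that the sum of $1/q$ over the futures is $(m-T+1)\binom ml$. By the Cauchy–Schwarz inequality,

$$\int_0^1K\,dp\ \ge\ \sum_{l=0}^m\binom ml\frac1{(m-T+1)\binom ml}=\frac{m+1}{m-T+1}.$$

The stated policy multiplies $z_t$ by $2(n_--t)/(m-t)$ on an up move and by $2(n_+-t)/(m-t)$ on a down move. These are twice the probabilities of drawing without replacement from an urn with $m-l$ up balls and $l$ down balls. Therefore $2^{-T}z_T=\binom{m-T}{i}/\binom ml$, and

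$$K(p)=\sum_{i=0}^{m-T}\binom{m-T}{i}^2p^i(1-p)^{m-T-i}\sum_{j=0}^T\binom Tj\binom m{i+T-j}^{-1}.$$

Since $\binom ml^{-1}=(m+1)\int_0^1u^l(1-u)^{m-l}du$, the inner sum equals $(m+1)q$. The binomial theorem finishes the proof. □

**Discussion.** The sample must be at least as long as the horizon. Moreover, the optimal estimate of the mean has denominator $m-t$ where one would expect $m+t$. It is the maximizer of $\ell_t$. The next section explains both features.

## 2 The general case

### 2.1 Preparations

**Lemma 2.** *The following hold on $\Theta$.*

1. *The Hessian $A''$ is bounded and uniformly positive definite.*
2. *There is a function $h$ with $y_\theta^2f_{\theta'}\le h$ for all $\theta,\theta'$ and $\int(1+|s|)^jh\,d\nu<\infty$ for all $j$.*
3. *$y_{\theta'}\to y_\theta$ in $L^2(P_\theta)$ as $\theta'\to\theta$.*
4. *$\nabla F(\theta)=\int s\,dG_\theta$, and $\nabla F$ is Lipschitz.*

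*Proof.* See appendix. □

**Lemma 3.** *If $\mathcal B$ is a ball of radius $r/\sqrt m$ with $r\ge1$, then $\int\sup_{\Theta\cap\mathcal B}e^{\ell_0}\,d\nu^m\le Cr^k$.*

*Proof.* Fix a small $\varepsilon>0$. Cover $\Theta\cap\mathcal B$ by $Cr^k$ balls of radius $\varepsilon/\sqrt m$ with centers $\theta^i\in\Theta$. On the $i$-th ball, concavity gives

$$\ell_0\le\ell_0(\theta^i)+\varepsilon\,|S_0-m\nabla A(\theta^i)|/\sqrt m .$$

The exponential of the last term has bounded expectation under $P_{\theta^i}$, because $A''$ is bounded near $\Theta$. □

**Lemma 4.** *Let $\ell$ be upper semicontinuous and $\lambda$-strongly concave on $\Theta$, with maximizer $\hat\theta$. Put*

$$\delta(\omega):=\max_{\theta\in\Theta}\{\ell(\theta)+\log f_\theta(\omega)\}-\ell(\hat\theta)-\log f_{\hat\theta}(\omega).$$

*Then $\delta\ge0$ and*

$$|e^{\pm\delta}-1|\,y_{\hat\theta}^2f_{\hat\theta}\ \le\ \frac C\lambda(1+|s|)^2h. \tag{3}$$

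*Proof.* We have $\ell(\theta)\le\ell(\hat\theta)-\frac\lambda2|\theta-\hat\theta|^2$ and $\log f_\theta-\log f_{\hat\theta}\le(|s|+C)|\theta-\hat\theta|$. Hence $0\le\delta\le C(1+|s|)^2/\lambda$. Also $f_{\hat\theta}e^\delta\le\sup_\Theta f_\theta$. Now use $|e^{\pm\delta}-1|\le\delta e^\delta$ and Lemma 2. □

### 2.2 Samples of any length

Let $\check\Psi$ be the convex envelope of $\Psi$ on $\Theta$. It is finite and lower semicontinuous. Put

$$\Delta:=\max_\Theta(\Psi-\check\Psi).$$

**Theorem 2.** *Let $m,T\ge1$ and $\eta:=C(1+T/m)\log(m+T)$. In both models:*

1. *For every policy, $\Psi+\log K$ is a convex majorant of $\Psi$ on $\Theta$, possibly with infinite values.*
2. *For every finite, lower semicontinuous, convex majorant $U$ of $\Psi$, some policy satisfies $\Psi+\log K\le U+\eta$ on $\Theta$.*
3. *The optimal value of Problem 1 lies between $e^\Delta$ and $e^{\Delta+\eta}$.*

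*Proof.* By (2), $\Psi+\log K=\log\int z_T^2e^{\theta\cdot S_T}d\nu^{m+T}$. This is convex in $\theta$ by Hölder's inequality. Since $K\ge1$, statement 1 follows.

For statement 2 put

$$U_t:=(1-t/T)\,mA+(t/T)\,U,\qquad L_t(\theta):=\theta\cdot S_t-U_t(\theta),\qquad M_t:=\max_\Theta L_t .$$

For $t<T$ the function $L_t$ is strongly concave with modulus $\lambda_t=cm(T-t)/T$. Let the policy follow its maximizer $\theta_t$. Since $U_{t+1}-U_t=(U-mA)/T\ge F$, we have $L_{t+1}(\theta)\le L_t(\theta)+\log f_\theta(\omega_{t+1})$. Lemma 4 and (1) yield

$$\int y_{\theta_t}^2e^{M_{t+1}}\,\nu(d\omega_{t+1})\le e^{M_t}\,(1+C/\lambda_t).$$

Iterating, and applying Lemma 3 to all of $\Theta$, we get

$$\int z_T^2e^{M_T}d\nu^{m+T}\le Cm^{k/2}\exp\Big(\frac{CT}m\sum_{t<T}\frac1{T-t}\Big)\le e^\eta .$$

Finally $M_T\ge\ell_T+\Psi-U$ on $\Theta$, so (2) proves statement 2.

The choice $U=\check\Psi+\Delta$ gives the upper bound in statement 3. Conversely, let $b=\sup\log K<\infty$. Then $\Psi+\log K-b$ is a convex minorant of $\Psi$, and it is at least $\Psi-b$. Hence $\Psi-b\le\check\Psi$, that is, $b\ge\Delta$. □

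**Definition 2 (Critical ratio).**

$$\alpha_c:=\inf\{\alpha\ge0:\ \alpha A+F\text{ is convex on }\Theta\}.$$

**Discussion.** By Lemma 2, $\alpha_c$ is finite. If $m\ge\alpha_cT$, then $\Delta=0$. If $m/T\to\alpha<\alpha_c$, then $\Delta/T$ tends to the largest gap between $\alpha A+F$ and its convex envelope, which is positive. For $\alpha>0$ this gap is the exact exponential rate of the minimax loss.

The critical ratio is sensitive to skewness. Take two branches with excess returns $u>0$ and $-u'<0$, and let $\theta$ be the log-odds of the first. Then $A=\log(1+e^\theta)$ and $F=\theta-\log(u^2e^\theta+u'^2)+\text{const}$, so

$$\alpha_c=\max_\Theta\frac{-F''}{A''}=\max_\Theta\Big(\frac{uu'}{\mathbf E_\theta d^2}\Big)^2.$$

Suppose a crash is twenty times the size of an ordinary gain and has half its break-even probability. The expression in the maximum is then about $3.6$.

### 2.3 Long samples

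The *biased likelihood policy* follows a maximizer $\theta_t$ of $\ell_t$ over $\Theta$. It does not depend on $T$. Call $\theta$ *regular* if it is interior to $\Theta$ and $F$ is twice continuously differentiable near it. Let $\Gamma(\theta)$ be the covariance matrix of $s$ under $G_\theta$. For regular $\theta$ and $\alpha>\alpha_c$ define

$$\Lambda_\tau:=\alpha A''+\tau F'',\qquad \kappa_\alpha(\theta):=\exp\Big(\frac12\int_0^1\operatorname{tr}\big[\Lambda_\tau^{-1}(\Gamma-F'')\big]d\tau\Big).$$

The matrices $\Lambda_\tau$, $0\le\tau\le1$, are positive definite, and $\kappa_\alpha$ is continuous.

**Theorem 3.** *Let $T\to\infty$ and $m/T\to\alpha\in(\alpha_c,\infty)$. In both models:*

1. *The loss factor of the biased likelihood policy stays bounded on every compact subset of $\operatorname{int}\Theta$.*
2. *It converges to $\kappa_\alpha$, uniformly on compact sets of regular points.*
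3. *If $\theta$ is regular and $\mathcal U\subset\Theta$ is a neighborhood of $\theta$, then every sequence of policies satisfies $\liminf\sup_{\mathcal U}K\ge\kappa_\alpha(\theta)$.*

*Proof.* See appendix. □

**Discussion.** An interior maximizer of $\ell_t$ solves

$$S_t=m\int s\,dP_\theta+t\int s\,dG_\theta .$$

The sample is thus read as coming from $P_\theta$, but the investment periods are read as coming from $G_\theta$. The reason is that $G_\theta$ is the law of an outcome when paths are weighted by their contribution to the optimal risk. The estimate has to be accurate on those paths.

To evaluate the constant, write $y=y_\theta$. Put $H:=\mathbf E_\theta[dd^*]$ in model S and $H:=\mathbf E_\theta[dd^*;\,y>0]$ in model R. If $H>0$, put

$$B:=\mathbf E_\theta[y\,d\,s^*],\qquad \Pi:=B^*H^{-1}B/v .$$

**Lemma 5.** *Let $\theta\in\operatorname{int}\Theta$. In model R assume that $H>0$ and that $\nu(a\cdot d=1)=0$ for all $a$ near $a(\theta)$. Then $\theta$ is regular and $F''=\Gamma-2\Pi$. For $\alpha>\alpha_c$,*

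$$\kappa_\alpha(\theta)=\exp\int_0^1\operatorname{tr}(\Lambda_\tau^{-1}\Pi)\,d\tau .$$

*If also $\mathbf E_\theta d=0$ and $d$ is an affine function of $s$, then $\alpha_c\ge1$ and $\kappa_\alpha(\theta)=(1-1/\alpha)^{-n}$.*

*Proof.* The function $(\theta,a)\mapsto\int[1-a\cdot d]^2e^{\theta\cdot s}d\nu$ is $C^2$ near $(\theta,a(\theta))$. Its Hessian has blocks $e^A\mathbf E_\theta[y^2ss^*]$, $-2e^AB$, and $2e^AH$. By the implicit function theorem its minimum $e^F$ is $C^2$, with the Schur complement as Hessian. Taking logarithms gives $F''=\Gamma-2\Pi$.

In the last case $y=1$, $v=1$, and $\Gamma=A''$. Writing $d=Ls+\text{const}$ gives $B=LA''$ and $H=LA''L^*$. Hence $(A'')^{-1}\Pi$ is a projection of rank $n$. On its range, $(A'')^{-1}\Lambda_\tau$ acts as $\alpha-\tau$. This proves both claims. □

### 2.4 The scale-free criterion

A policy might miss its target and still have a good Sharpe ratio. We show that this freedom changes neither the threshold nor, under a mild condition, the constant. The upper bounds carry over because $\tilde K\le K$.

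**Lemma 6.** *Let $m=O(T)$, let $\theta\in\operatorname{int}\Theta$ with $\nabla v(\theta)\ne0$, and let $\mathcal U\subset\Theta$ be a neighborhood of $\theta$. There are $\varepsilon>0$ and a closed ball $\mathcal U'\subset\mathcal U$ around $\theta$ with the following property. Every policy with $\sup_{\mathcal U}\tilde K\le e^{\varepsilon T}$ has a positive multiple for which*

$$\sup_{\mathcal U'}K\le(1+o(1))\sup_{\mathcal U}\tilde K,$$

*where $o(1)$ is uniform over these policies.*

*Proof.* See appendix. □

**Theorem 4.** *Let $T\to\infty$ and $m/T\to\alpha<\infty$.*

1. *If $\alpha<\alpha_c$, there is $c>0$ such that every policy has $\sup_\Theta\tilde K\ge e^{cT}$ for large $T$.*
2. *If $\alpha>\alpha_c$, statement 3 of Theorem 3 holds for $\tilde K$ at every regular point in the closure of $\{\nabla v\ne0\}$.*

*Proof.* The function $\alpha A+F=(1+\alpha)A+\log v$ has a Lipschitz gradient. The Hessian of $\log v$ vanishes almost everywhere on $\{\nabla v=0\}$. If $\alpha A+F$ were convex near every interior point with $\nabla v\neq0$, its Hessian would be positive semidefinite almost everywhere, and it would be convex on $\Theta$.

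So for $\alpha<\alpha_c$ there is an interior point with $\nabla v\ne0$ that has no neighborhood on which $\alpha A+F$ is convex. Apply Lemma 6 there, and then the lower bound of Theorem 2 on $\mathcal U'$. This proves statement 1. Statement 2 follows from Lemma 6, Theorem 3, and the continuity of $\kappa_\alpha$. □

### 2.5 Normal returns

**Theorem 5.** *Let returns be normal with unknown mean and covariance, and let $\Theta$ satisfy A1.*

1. *In both models all interior points are regular and $\alpha_c\le1$.*
2. *If some interior point has $\bar d=0$, then $\alpha_c=1$ in both models, and $\kappa_\alpha=(1-1/\alpha)^{-n}$ at that point for $\alpha>1$.*
3. *In model S, $\kappa_\alpha\le(1-1/\alpha)^{-n}$ at all interior points for $\alpha>1$.*

*Proof.* The hypotheses of Lemma 5 hold because $d$ has a positive density. Let $\zeta^2=\bar d^*\Sigma^{-1}\bar d$. This is the matrix-fractional function of $\theta=(\Sigma^{-1}\bar d,\Sigma^{-1})$, hence convex. The value $v$ depends only on $\zeta$, and

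$$A+F=\varphi(\zeta^2)-\log\det\Sigma^{-1}+\text{const},\qquad \varphi(\zeta^2):=\zeta^2+\log v .$$

For statement 1 it suffices to show that $\varphi$ is convex and nondecreasing. In model S this is clear, since $\varphi(x)=x-\log(1+x)$.

In model R we have $v=\min_{b\ge0}\mathbf E[1-b(\zeta+\xi)]^2$ with $\xi$ standard normal. Let $\zeta>0$, let $b>0$ be optimal, and write $y=[1-b(\zeta+\xi)]$. By (1), $\mathbf Ey=\mathbf Ey^2=v$. The envelope theorem gives $dv/d\zeta=-2bv$, so $\varphi'=1-b/\zeta$. Gaussian integration by parts turns the condition $\mathbf E\,y(\zeta+\xi)=0$ into $\zeta v=b\,P(y>0)$.

Conditionally on $y>0$, the variable $u=\zeta y/b$ therefore has mean $1$ and second moment $\zeta/b$. In particular $\varphi'\ge0$. Its density $p_\zeta$ on $(0,\infty)$ is proportional to $\exp(\lambda u-u^2/(2\zeta^2))$ for some $\lambda$. For two values $\zeta_1>\zeta_2$,

$$0\le\int(p_{\zeta_1}-p_{\zeta_2})\log\frac{p_{\zeta_1}}{p_{\zeta_2}}\,du=\Big(\frac1{2\zeta_2^2}-\frac1{2\zeta_1^2}\Big)\Big(\frac{\zeta_1}{b_1}-\frac{\zeta_2}{b_2}\Big).$$

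Thus $\varphi'$ is nondecreasing. This proves statement 1, and Lemma 5 gives statement 2.

For statement 3 we may assume $\bar d\ne0$. Now $y$ is normal with mean $v$ and variance $v(1-v)$, so

$$\mathbf E\,y^2(1-y)^2=v(1-v)\big(1-2v(1-v)\big)\le v\,\mathbf E(1-y)^2 .$$

Since $a(\theta)$ is a multiple of $\Sigma^{-1}\bar d$, every $x\cdot d$ is a multiple of $1-y$ plus an independent centered normal variable. It follows that $\mathbf E[y^2dd^*]\le vH$. For $u\in\mathbb R^k$ and any constant $\gamma$, equation (1) gives

$$u^*\Pi u=\max_{x\neq0}\frac{\big(\mathbf E[y\,(x\cdot d)(u\cdot s-\gamma)]\big)^2}{v\,x^*Hx}.$$

Apply the Cauchy–Schwarz inequality and minimize over $\gamma$. Grouping $y$ with $x\cdot d$ gives $\Pi\le A''$, and grouping it with $u\cdot s-\gamma$ gives $\Pi\le\Gamma$. Hence $\Lambda_\tau\ge(\alpha-\tau)A''$. As $\Pi$ has rank at most $n$, we get $\operatorname{tr}(\Lambda_\tau^{-1}\Pi)\le n/(\alpha-\tau)$. Now integrate over $\tau$. □

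**Discussion.** Consider model S and a compact subset of $\operatorname{int}\Theta$ that contains a neighborhood of a point with zero risk premium. By Theorems 3–5, for $\alpha>1$ the minimax values of both $K$ and $\tilde K$ on this set are asymptotic to

$$(1-T/m)^{-n}.$$

The unknown covariance matrix adds nothing to the exponent $n$. To keep the limiting factor at most $2$, the ratio $m/T$ must be at least $1/(1-2^{-1/n})$, which is about $n/\log2$ for large $n$.

### 2.6 Ordinary re-estimation

A natural practice is to update the model after each period and solve it again for the same target. This policy follows the ordinary maximum likelihood estimate over $\Theta$, computed from all $m+t$ observations.

**Theorem 6.** *Consider either a scenario tree with all branch probabilities unknown in model R, or normal returns in model S. Let $\theta\in\operatorname{int}\Theta$ with $\mathbf E_\theta d\ne0$, and let $m/T\to\alpha\in(0,\infty)$. Then ordinary re-estimation has $\liminf T^{-1}\log K(\theta)>0$.*

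*Proof.* Write $y=y_\theta$ and $y_t=y_{\theta_t}$, with norms taken in $L^2(P_\theta)$. By (1), $\mathbf E_\theta[yy_t]\ge v$, so $\|y_t\|^2\ge v+\|y_t-y\|^2$. Let $Q$ draw the sample from $P_\theta$ and then $\omega_{t+1}$ from $y_t^2P_\theta/\|y_t\|^2$. Then $K(\theta)=\mathbf E_Q\prod_t(\|y_t\|^2/v)$. The norms are bounded, so Jensen's inequality gives

$$\log K(\theta)\ge c\,\mathbf E_Q\sum_{t<T}\|y_t-y\|^2 .$$

Suppose the right side is $o(T)$ along a subsequence. Under $Q$, the conditional mean of $s(\omega_{t+1})$ is $\nabla F(\theta)+O(\|y_t-y\|)$, and its conditional variance is bounded. For $t=\lfloor\tau T\rfloor$ it follows that $S_t/(m+t)$ converges in probability to the mean of $s$ under $(\alpha P_\theta+\tau G_\theta)/(\alpha+\tau)$.

For small $\tau$ this mean is $\nabla A(\theta^\tau)$ with $\theta^\tau$ interior, and $\theta_t\to\theta^\tau$ in probability. Fatou's lemma then gives $y_{\theta^\tau}=y$ for almost every small $\tau>0$. By (1), $y(1-y)$ has mean zero under both $P_\theta$ and $P_{\theta^\tau}$. In the two cases considered it is an affine function of $s$. It must therefore have mean zero under $G_\theta$, that is, $\mathbf E_\theta\,y^3(1-y)=0$.

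For normal returns in model S this expectation equals $-2v^3(1-v)<0$. In model R it equals $-\mathbf E_\theta\,y(1+y)(1-y)^2$. That is negative, because $y\ge0$ and, by A2, $y>1$ with positive probability. Both cases give a contradiction. □

## 3 Conclusions

For i.i.d. returns from an exponential family, the convexity of $mA+TF$ decides whether the multi-period efficient frontier can be approached from data. Below the critical ratio no policy avoids an exponential worst-case loss, with or without removal of surplus money. Above it, one repeatedly solves a single-period problem for the parameter that maximizes the likelihood times $v^{-t}$. Omitting that weight can cost an exponential factor even when the sample is many times longer than the horizon.

The limits keep the number of assets and the return family fixed. They concern the unconditional risk of final wealth, which at long horizons is dominated by rare paths. Two questions remain open. At $m=\alpha_cT>0$, Theorem 2 gives a polynomial bound, but we know the exact order only in the binomial case of Theorem 1. And borrowing limits or transaction costs destroy the product form of the shortfall, on which all our proofs rely.

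## Appendix

*Proof of Lemma 2.* Statement 1 is standard under A1. The set on which the integral in A1 is finite is convex, so it contains a polytope with $\Theta$ in its interior. For some $\varepsilon>0$, the function $e^{\varepsilon|s|}\sup_\Theta e^{\theta\cdot s}$ is bounded by the sum of $e^{\theta\cdot s}$ over the vertices. By A2 and compactness, $\mathbf E_\theta\max(-a\cdot d,0)^2\ge c|a|^2$ on $\Theta$. Hence the minimizers are bounded and $v$ is continuous and positive. Statement 2 holds with $h=C(1+|d|^2)\sup_\Theta e^{\theta\cdot s}$.

Let $y,y'$ come from any minimizers at nearby points $\theta,\theta'$. By (1),

$$\int y(y'-y)e^{\theta\cdot s}d\nu\ge0,\qquad\int y'(y-y')e^{\theta'\cdot s}d\nu\ge0 .$$

Therefore

$$\int(y'-y)^2e^{\theta\cdot s}d\nu\le\int y'(y'-y)\big(e^{\theta\cdot s}-e^{\theta'\cdot s}\big)d\nu .$$

The Cauchy–Schwarz inequality in $L^2(P_\theta)$ gives

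$$\|y'-y\|\le\|y'(1-e^{(\theta'-\theta)\cdot s})\|\le C|\theta'-\theta|.$$

This proves statement 3 and shows that $y_\theta$ does not depend on the choice of minimizer. Danskin's theorem now gives $\nabla e^F=\int s\,y_\theta^2e^{\theta\cdot s}d\nu$. The last estimate and statement 2 make this gradient Lipschitz. □

*Proof of Theorem 3.* Take $T$ large. Constants may now depend on $\alpha$ and on the compact set under consideration. Since

$$\Psi_t=t(\alpha_cA+F)+(m-t\alpha_c)A,$$

every $\ell_t$ is $cT$-strongly concave. Its gradient is $CT$-Lipschitz. Let $\theta_t$ be its maximizer, $M_t$ its maximum, and $\delta_t$ the corresponding function from Lemma 4. Then

$$M_{t+1}=M_t+\log f_{\theta_t}(\omega_{t+1})+\delta_t(\omega_{t+1}). \tag{4}$$

*Step 1: Two auxiliary laws.* Put $Z_t^\pm=\int e^{\pm\delta_t}dG_{\theta_t}$ and $Z^\pm=\prod_{t<T}Z_t^\pm$. Given the sample, let $Q^\pm$ draw $\omega_{t+1}$ from $e^{\pm\delta_t}G_{\theta_t}/Z_t^\pm$, and write $\mathbf E^\pm$ for its expectation.

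By (3), $Z_t^\pm=1+O(1/T)$, so $Z^\pm$ is bounded. Under either law, $s(\omega_{t+1})$ has bounded conditional moments of every order. Its conditional mean is $\nabla F(\theta_t)+O(1/T)$ and its conditional covariance is $\Gamma(\theta_t)+O(1/T)$. All these bounds are uniform in the past.

Let $Y_t$ be the martingale part of $S_t-S_0$ and put $\bar Y=\max_t|Y_t|$. Burkholder's inequality [10] gives $\mathbf E^\pm\bar Y^j\le C_jT^{j/2}$ for every $j$.

Fix $\theta\in\Theta$ and put $D_t=\nabla\ell_t(\theta)$. Strong concavity gives $|\theta_t-\theta|\le C|D_t|/T$, and

$$D_{t+1}-D_t=Y_{t+1}-Y_t+\nabla F(\theta_t)-\nabla F(\theta)+O(1/T). \tag{5}$$

Consequently $|D_t-Y_t|+\bar Y+1$ changes by a factor $1+O(1/T)$ in each step. Hence

$$\max_t|D_t|\le C\big(\min(|D_0|,|D_T|)+\bar Y+1\big). \tag{6}$$

*Step 2: Boundedness.* Put $\beta_t=M_t-\ell_t(\theta)\ge0$. For the biased likelihood policy, (2) and (4) give

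$$K(\theta)=\int e^{M_0}\,\mathbf E^+\big[Z^+e^{-\beta_T}\big]\,d\nu^m. \tag{7}$$

Let $\theta$ lie in a compact subset of $\operatorname{int}\Theta$. Moving from $\theta$ by $T^{-1/2}$ in the direction of $D_T$ shows that $\beta_T\ge|D_T|/\sqrt T-C$. Write $r=|D_0|/\sqrt T$. By (6) and the moment bounds,

$$\mathbf E^+\big[Z^+e^{-\beta_T}\big]\le Ce^{-cr}+C\,Q^+(\bar Y\ge cr\sqrt T)\le C(1+r)^{-k-1}.$$

If $r\le2^j$, then $|\theta_0-\theta|\le C2^j/\sqrt m$. By Lemma 3, the integral of $e^{M_0}$ over these samples is at most $C2^{jk}$. Summing over $j\ge0$ proves statement 1. It also shows that samples with $r>R\ge1$ contribute at most $C/R$ to (7).

*Step 3: The limit.* Let $\theta$ be regular, and consider samples with $D_0/\sqrt T\to\Lambda_0u$ for some $u\in\mathbb R^k$. By (6), $\max_t|\theta_t-\theta|=O(T^{-1/2})$ in probability under either law. The maximizers are then interior, and

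$$D_t=T\big(\Lambda_{t/T}+o(1)\big)(\theta_t-\theta).$$

Whenever $t/T\to\tau$ and $\theta_t\to\theta$, Taylor expansion gives, for each $\omega$,

$$T\delta_t\to\tfrac12(s-\nabla F)^*\Lambda_\tau^{-1}(s-\nabla F).$$

By (3), Lemma 2, and dominated convergence, $T(Z_t^\pm-1)\to\pm\frac12\operatorname{tr}(\Lambda_\tau^{-1}\Gamma)$. Thus, in probability,

$$Z^\pm\to e^{\pm I},\qquad I:=\frac12\int_0^1\operatorname{tr}(\Lambda_\tau^{-1}\Gamma)\,d\tau. \tag{8}$$

The conditional covariances of $Y$ converge to $\Gamma$, and its increments have bounded fourth moments. By the martingale functional central limit theorem [10], equation (5), and Gronwall's inequality, $D_{\lfloor\tau T\rfloor}/\sqrt T$ converges in law to the solution of

$$dX_\tau=F''\Lambda_\tau^{-1}X_\tau\,d\tau+\Gamma^{1/2}dW_\tau,\qquad X_0=\Lambda_0u,$$

where $W$ is a standard Brownian motion. Since $d\Lambda_\tau/d\tau=F''$, the process $\Lambda_\tau^{-1}X_\tau$ has no drift. Hence $\Lambda_1^{-1}X_1=u+\xi$, where the law of $\xi$ does not depend on $u$. It follows that

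$$\beta_0\to\tfrac12u^*\Lambda_0u,\qquad \beta_T\to\tfrac12(u+\xi)^*\Lambda_1(u+\xi)\quad\text{in law}.$$

In (7) we have $e^{M_0}\nu^m=e^{\beta_0}P_\theta^m$. Under $P_\theta^m$, the vector $\Lambda_0^{-1}D_0/\sqrt T$ is asymptotically $\mathcal N(0,\Lambda_0^{-1})$, and the integrand is bounded on $\{r\le R\}$. Let $T\to\infty$ and then $R\to\infty$, using the tail bound of Step 2. This gives

$$K(\theta)\to e^I\,\frac{(\det\Lambda_0)^{1/2}}{(2\pi)^{k/2}}\int\mathbf E\,e^{-\frac12(u+\xi)^*\Lambda_1(u+\xi)}du=e^I\Big(\frac{\det\Lambda_0}{\det\Lambda_1}\Big)^{1/2}.$$

The right side is $\kappa_\alpha(\theta)$, because $\frac{d}{d\tau}\log\det\Lambda_\tau=\operatorname{tr}(\Lambda_\tau^{-1}F'')$. The argument is unchanged if the true parameter varies with $T$ and converges to $\theta$. This proves statement 2.

*Step 4: The lower bound.* Replace $\Theta$ by a small closed ball $\mathcal B\subset\mathcal U$ of regular points centered at $\theta$. Define $\theta_t$, $M_t$, and $Q^-$ with respect to this ball, and put

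$$J_t:=\Big(\frac T{2\pi}\Big)^{k/2}\int_{\mathcal B}e^{\ell_t(\theta')-M_t}\,d\theta' .$$

For an arbitrary policy and a fixed sample, apply Lemma 1 with this sequence $\theta_t$ and $q=\int_{\mathcal B}e^{\ell_T}d\theta'$. By (4),

$$\int z_T^2q\,d\nu^T\ \ge\ \frac{(2\pi/T)^{k/2}e^{M_0}}{\mathbf E^-[Z^-/J_T]}=\frac{\int_{\mathcal B}e^{\ell_0}d\theta'}{J_0\,\mathbf E^-[Z^-/J_T]}.$$

Integration over the sample yields

$$\int_{\mathcal B}K(\theta')\,d\theta'\ \ge\ \int_{\mathcal B}\mathbf E_{\theta'}\Big[\frac1{J_0\,\mathbf E^-[Z^-/J_T]}\Big]d\theta'. \tag{9}$$

Fix $\theta'\in\operatorname{int}\mathcal B$ and take $D_t$, $\Lambda_\tau$, and $I$ at $\theta'$. Under $P_{\theta'}^m$ the vector $D_0/\sqrt T$ is tight. Along samples for which it is bounded, (8) holds. Laplace's method, with domination by strong concavity, gives $J_0\to(\det\Lambda_0)^{-1/2}$ and, in $Q^-$-probability, $J_T\to(\det\Lambda_1)^{-1/2}$.

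It remains to check that $1/J_T$ is uniformly integrable. On the part of $\mathcal B$ within distance $(\sqrt T+|D_T|)^{-1}$ of $\theta_T$, we have $|\nabla\ell_T|\le C(\sqrt T+|D_T|)$ and hence $\ell_T\ge M_T-C$. Therefore

$$1/J_T\le C(1+|D_T|/\sqrt T)^k .$$

By (6), the right side has bounded second moment.

The bracket in (9) thus converges in probability to $\kappa_\alpha(\theta')$. Fatou's lemma gives $\liminf\int_{\mathcal B}K\ge\int_{\mathcal B}\kappa_\alpha$. Divide by the volume of $\mathcal B$ and let the ball shrink to $\theta$. □

*Proof of Lemma 6.* Since $v\le1$ and $\nabla v(\theta)\neq0$, we have $v(\theta)<1$. Choose a ball around $\theta$ in $\mathcal U$, and $\varepsilon>0$, such that $v\le e^{-2\varepsilon}$ on the ball. Put $\bar K=\sup_{\mathcal U}\tilde K$. On the ball $\bar Kv^T\le e^{-\varepsilon T}$, so the gain $g$ has a positive mean $\gamma(\theta')$ and

$$\operatorname{Var}_{\theta'}g\le(1+o(1))\,\bar K\,v(\theta')^T\gamma(\theta')^2 . \tag{10}$$

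Choose $\bar\theta$ a short distance from $\theta$ in the direction $-\nabla v(\theta)$. Take $\mathcal U'$ so small that $\log v$ decreases at a rate bounded away from zero along each segment from $\theta'\in\mathcal U'$ to $\bar\theta$, parametrized by $[0,1]$. Divide such a segment into $\lceil\sqrt T\rceil$ equal steps, with points $\theta^0=\theta',\theta^1,\dots,\bar\theta$. Then $v(\theta^j)^T\le v(\theta')^Te^{-c\sqrt T}$ for $j\ge1$.

Under $P_{\theta^j}$, the likelihood ratio of $\theta^{j-1}$ to $\theta^j$ for all $m+T$ outcomes has second moment

$$\exp\big((m+T)\,[A(2\theta^{j-1}-\theta^j)-2A(\theta^{j-1})+A(\theta^j)]\big)\le C .$$

The Cauchy–Schwarz inequality and (10) at $\theta^j$ give

$$\big|\gamma(\theta^{j-1})/\gamma(\theta^j)-1\big|\le C\big(\bar Kv(\theta')^T\big)^{1/2}e^{-c\sqrt T}.$$

Multiplying the ratios, we obtain $\gamma(\theta')/\gamma(\bar\theta)=1+o\big((\bar Kv(\theta')^T)^{1/2}\big)$. Divide the policy by $\gamma(\bar\theta)$. The squared mean of its final shortfall is $o(\bar Kv(\theta')^T)$. By (10), the variance is at most $(1+o(1))\bar Kv(\theta')^T$. Both estimates are uniform in $\theta'\in\mathcal U'$ and in the policy. □
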